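\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Infomax and simplex networks\\ in the presence of weak skewed sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which $m$ linear outputs convey the most information about $N$ bounded independent sources, mixed orthogonally and observed in white Gaussian noise. Across a sufficient gap in the strengths, the optimum agrees exactly with principal component analysis. Our main result concerns weak sources with a common skewed shape and nearly equal strengths, for which there is no gap. It covers faint sources with nonzero third cumulant, and rarely active nonnegative sources of any bounded amplitude. Suppose that $N/(N-m)$ is an integer $\ge2$, or exceeds a constant, equal to $5$ for faint sources. Then every optimal network splits the sources into $N-m$ groups of sizes as equal as possible, and discards one positive combination in each group. The sources are thus encoded by mutually orthogonal simplices. The result is exact and global. The required weakness depends on the group size but not on $N$. We also show that, at any fixed ratio $m/N\in(0,1)$, random projections of sufficiently weak and equally strong sources of these kinds miss the optimum by an amount proportional to $N$.
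\end{abstract}

\section{Introduction}

The infomax principle \cite{linsker} selects the network whose output carries the most information about its input. With as many outputs as sources, and suitable nonlinear units, it leads to blind source separation \cite{np,bs}. With fewer outputs than sources, the network must also decide what to discard. Nadal, Korutcheva and Aires \cite{nka} asked how the strength and the skewness of a source determine its share of the information. By perturbative arguments they concluded that one should keep the space spanned by the strong sources, and that principal component analysis (PCA) finds it. This leaves open what infomax does when the number of outputs falls inside a class of sources of similar strength. Second order statistics cannot then decide.

The general problem of finding the most informative projection was named informative sensing by Chang, Weiss and Freeman \cite{cwf}. For Gaussian data the answer is PCA. For white non-Gaussian data they found random projections to be asymptotically optimal when $m$ is small compared to $\sqrt N$, and argued that these remain nearly optimal for larger $m$. Carson et al.\ \cite{carson} gave stationarity conditions and gradient algorithms for general sources. Geiger and Kubin \cite{gk} studied the information lost by PCA. We know of no earlier determination of the global optimum for white non-Gaussian sources with $m$ proportional to $N$.

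Here we determine it for weak, bounded, skewed sources, in the range of $m/N$ given in Theorem \ref{thm:main}. The optimal network does not select sources, and it does not mix them all. It forms small groups and, when the strengths are equal, subtracts the mean within each group. For $m/N=1/2,\,2/3,\,3/4$ the sources are encoded by orthogonal copies of an antipodal pair, a triangle and a tetrahedron.

These shapes were observed numerically by Elhage et al.\ \cite{elhage} in a different model, an autoencoder trained on sparse nonnegative features; see also \cite{ivanov}. Two orthogonal simplices also minimize the logarithmic energy of $d+2$ points on the sphere of $\mathbb R^d$ \cite{dm}. In our setting they are forced by the mutual information, with no choice of decoder.

The proof has two ingredients. The first is a one-sided bound on the Hessian of the information, with an error independent of $N$. It plays the role of the close-to-Gaussian approximation of \cite{comon,nka}. The second is a sharp and stable inequality for the entries of an orthogonal projection.

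Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:pca} treats sources separated by a gap in strength. In section \ref{sec:info} we reduce the information to an explicit energy, which we minimize in section \ref{sec:energy}. In section \ref{sec:max} we complete the proof and compare the optimum with random projections and with source separation.

\section{The Model}
\label{sec:model}

\subsection{Sources and network}

We observe
\[
S=\overline M x+\nu,\qquad x_\alpha=\eta_\alpha s_\alpha,\quad \alpha=1,\dots,N .
\]
The sources $s_\alpha$ are independent, bounded, centered and of unit variance, and $\eta_\alpha>0$ are their strengths. The matrix $\overline M$ is orthogonal and $\nu$ is an independent standard Gaussian vector. The output is $V=JS$, where $J$ is any $m\times N$ matrix of rank $m$. We maximize $I(V;x)$ over $J$.

For a positive semidefinite matrix $K$ put
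\[
F(K)=I(K^{1/2}x+Z;\,x),
\]
with $Z$ an independent standard Gaussian vector. Then $I(V;x)=F(P)$, where $P$ is the orthogonal projection onto the row space of $J\overline M$. A \emph{network} is therefore an orthogonal projection $P$ of rank $m$. We write $k=N-m$ for the number of discarded directions.

The same problem arises for an arbitrary invertible mixture without input noise, if the outputs are required to have covariance $\eta^2I$ and are then corrupted by standard Gaussian noise. In that case the information is $F(P)$ with all strengths equal to $\eta$.

We use two known formulas \cite{pv,pp,rpd}. If $\Phi=\Cov(x\mid K^{1/2}x+Z)$, then for symmetric $\Delta$
\begin{equation}
\nabla F(K)=\tfrac12\E\Phi,\qquad
\nabla^2F(K)[\Delta,\Delta]=-\tfrac12\E\tr(\Phi\Delta\Phi\Delta).
\label{eq:deriv}
\end{equation}
For bounded sources both are continuous up to singular $K$. Throughout, $\|\cdot\|$ is the Hilbert--Schmidt norm, $\dist$ the corresponding distance, $\|\cdot\|_\op$ the operator norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable.

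\subsection{Simplex networks}

Partition the sources into $k$ groups of at least two elements. For each group $A$ let $z_A$ be a unit vector which is positive on $A$ and zero elsewhere. We call
\[
P=I-\sum_A z_Az_A^T
\]
a \emph{simplex network}. The vectors $Pe_\alpha$, $\alpha\in A$, are the vertices of a simplex surrounding the origin, and different groups lie in orthogonal subspaces. The network is \emph{balanced} if the group sizes differ by at most one. It is \emph{regular} if each $z_A$ is constant on $A$. Let $\T$ be the set of balanced regular simplex networks. Its elements differ only by a permutation of the sources.

Now let $\xi$ be a centered variable with $|\xi|\le L$ and variance $\sigma^2>0$. Define
\begin{equation}
g(t)=\sum_{j\ge3}\frac{(\E\xi^j)^2}{j!}\,t^j,\qquad \phi(t)=\frac{g(t)}{t^2},\qquad \eps=\sigma^4L^2 .
\label{eq:g}
\end{equation}
If $y$ is the product of two independent copies of $\xi$, then
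\begin{equation}
g''(t)=\E\,y^2(e^{ty}-1),\qquad \phi'(t)=\E\,y^3\int_0^1 u(1-u)e^{uty}\,du .
\label{eq:gy}
\end{equation}
Hence $\phi$ is always convex. For an integer $n\ge2$ put
\[
\lambda=\phi'(-1/n),\qquad \Lambda=\max_{[-1,1]}\phi'' .
\]
The number $\lambda$ measures skewness: it tends to $(\E\xi^3)^2/6$ as $n\to\infty$. We consider two cases:
\begin{itemize}
\item[(a)] $N=nk$;
\item[(b)] $nk<N<(n+1)k$, with $n\ge5$ and $(n-4)\lambda\ge8\Lambda$.
\end{itemize}

\begin{theorem}
\label{thm:main}
For every $n\ge2$, $\kappa>0$ and $L_0>0$ there is $c=c(n,\kappa,L_0)>0$ with the following property. Let $x_\alpha=r_\alpha\xi_\alpha$, where the $\xi_\alpha$ are independent copies of $\xi$. Assume
\begin{equation}
L\le L_0,\qquad \lambda\ge\kappa\eps,\qquad \sigma\le c,\qquad 1-c\sigma^2L^2\le r_\alpha\le1,
\label{eq:hyp}
\end{equation}
and assume (a) or (b). Then every maximizer of $F$ among networks of rank $m$ is a balanced simplex network.

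If all $r_\alpha=1$, the maximizers are exactly the elements $T$ of $\T$, and every network $P$ of rank $m$ satisfies
\[
F(P)\le F(T)-c\,\eps\,\dist(P,\T)^2 .
\]
\end{theorem}

\subsection{Two kinds of weak sources}
\label{sec:examples}

\emph{Faint sources.} Let $\xi=\eta s$, where $s$ is a fixed bounded source with $\E s^3\ne0$, and let $\eta\to0$. Then $\eps$ is a constant times $\eta^6$, while
\[
\lambda=\eta^6(\E s^3)^2/6+O(\eta^8),\qquad \Lambda=O(\eta^8).
\]
So the theorem applies when $m/N\in\{1/2,2/3,3/4\}$ and whenever $4/5\le m/N<1$. The threshold for $\eta$ depends only on the law of $s$ and on $n=\lfloor N/k\rfloor$.

\emph{Rare sources.} Let $\Xi$ be a fixed amplitude with values in $[0,L]$, not almost surely zero. Let $\chi$ be an independent Bernoulli variable of mean $\rho$, and put $\xi=\chi\Xi-\rho\E\Xi$. For $j\ge2$ we have $|\E\xi^j-\rho\E\Xi^j|\le(j+1)\rho^2L^j$. As $\rho\to0$, the scale $\eps$ is therefore of order $\rho^2$, and $\phi/\rho^2$ converges in $C^2[-1,1]$ to the function $\phi_0$ obtained by putting $\Xi$ for $\xi$ in (\ref{eq:g}). By (\ref{eq:gy}), $\phi_0'>0$ everywhere. For small $\rho$ the theorem thus applies in case (a) for every $n\ge2$, and in case (b) for every $n$ above a constant depending on the law of $\Xi$. The amplitude may be much larger than the noise.

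\section{Principal Component Analysis}
\label{sec:pca}

We first show that strong sources can be set aside exactly. This is a non-perturbative form, in our model, of the conclusion of \cite{nka}. The laws of the sources may be different in this section. Let
\[
\eta_{\alpha,-}^2=\E\Var(x_\alpha\mid x_\alpha+Z_\alpha)\le\eta_\alpha^2 .
\]

\begin{theorem}
\label{thm:gap}
Suppose that $\min_{\alpha\le p}\eta_{\alpha,-}^2>\max_{\alpha>p}\eta_\alpha^2$. The range of every optimal network contains the span of $e_1,\dots,e_p$ if $m\ge p$, and is contained in it if $m\le p$.
\end{theorem}

This span is the leading $p$-dimensional principal subspace of $\overline M^TS$.

\begin{proof}
Call the minimum $v_1$ and the maximum $v_2$. Split $x=(x',x'')$ after the $p$th coordinate. Let $F_1,F_2$ be the information functions of the two classes and $P_1,P_2$ the diagonal blocks of $P$. By independence,
\[
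F(P)\le I(V;x'\mid x'')+I(V;x''\mid x')=F_1(P_1)+F_2(P_2).
\]
For $0\preceq K\preceq I$ the observation is a degraded version of $x+Z$. Thus (\ref{eq:deriv}) gives $\nabla F_1\succeq v_1I/2$ and $\nabla F_2\preceq v_2I/2$.

We choose projections $\Pi_1\succeq P_1$ and $\Pi_2\preceq P_2$ of total rank $m$. If $m\ge p$, the range of $P$ meets the second coordinate subspace in dimension at least $m-p$. Take $\Pi_1=I$, and let $\Pi_2$ project onto $m-p$ dimensions of this intersection. If $m\le p$, take $\Pi_2=0$, and let $\Pi_1$ have rank $m$ and range containing that of $P_1$. In both cases $\tr(\Pi_1-P_1)=\tr(P_2-\Pi_2)=:\ell\ge0$, and
\[
F(P)\le F(\Pi_1\oplus\Pi_2)-(v_1-v_2)\ell/2 .
\]
An optimal $P$ has $\ell=0$. This gives $P_1=I$ in the first case and $P_2=0$ in the second.
\end{proof}

For example, add to the sources of Theorem \ref{thm:main} any $p$ sources with $\eta_{\alpha,-}>\sigma$, and allow $p+m$ outputs. Every optimal network then keeps the $p$ strong sources and encodes the weak ones by a balanced simplex network.

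\section{Information conveyed about weak sources}
\label{sec:info}

In this section the $x_\alpha$ are independent copies of $\xi$, and $L\le L_0$. All constants depend only on $L_0$. We use $\sigma\le L$ freely. Define the energy and the approximate information by
\[
\En(K)=\sum_{\alpha,\beta}g(K_{\alpha\beta}),\qquad
F_*(K)=\frac{\sigma^2}2\tr K-\frac{\sigma^4}4\tr K^2+\frac{\sigma^6}6\tr K^3-\frac12\En(K).
\]
The trace terms are constant on networks of a given rank. An error in $F-F_*$ proportional to $N$ would not locate the exact optimum, so we compare second derivatives.

\begin{proposition}
\label{prop:hess}
For $0\preceq K\preceq I$ and symmetric $\Delta$,
\[
-CN^2\sigma\eps\|\Delta\|^2\le\nabla^2(F-F_*)(K)[\Delta,\Delta]\le C\sigma\eps\|\Delta\|^2 .
\]
\end{proposition}

The lower bound will only be used for bounded $N$.

\begin{proof}
Let $Z,Z'$ be independent standard Gaussian vectors, independent of $x$, and put
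\[
Y=x+Z,\qquad \zeta=KZ+(K-K^2)^{1/2}Z',\qquad B=Kx+\zeta .
\]
The vector $\zeta$ has covariance $K$, so $B$ is equivalent to the observation defining $F(K)$. The vector $Z-\zeta$ has covariance $I-K$ and is independent of $(x,\zeta)$. Since $B=KY+(K-K^2)^{1/2}Z'$, the chain $x\to Y\to B$ is Markov.

Let $\hat x(t)$ and $v(t)$ be the mean and variance of $x_\alpha$ given $Y_\alpha=t$. The law of total covariance gives $\Phi=\Phi_1+\Phi_2$, where
\[
\Phi_1=\diag(\bar v_\alpha),\quad \bar v_\alpha=\E[v(Y_\alpha)\mid B],\qquad
\Phi_2=\Cov\big((\hat x(Y_\alpha))_\alpha\mid B\big).
\]
We evaluate the three resulting terms of $\E\tr(\Phi\Delta\Phi\Delta)$.

\emph{Scalar estimates.} For $0\le h\le1$ let $\ell_h(t)=\E e^{t\xi-h\xi^2/2}$. Jensen's inequality gives $\ell_h\ge e^{-L_0^2/2}$. In the next two displays, $O(\cdot)$ allows a factor $Ce^{C|t|}$. As $\xi$ is centered,
\[
\ell_h=1+O(\sigma^2),\quad \ell_h'=\sigma^2t+O(\sigma^2L),\quad
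\ell_h''=\sigma^2+O(\sigma^2L),\quad \ell_h'''=O(\sigma^2L).
\]
Since $\hat x=\ell_1'/\ell_1$ and $v=\ell_1''/\ell_1-\hat x^2$,
\[
\hat x(t)=\sigma^2t+O(\sigma^2L),\qquad v(t)=\ell_1''(t)+O(\sigma^4).
\]
It follows that
\begin{equation}
\hat x(Y_\alpha)=\sigma^2Z_\alpha+\delta_\alpha,\quad \|\delta_\alpha\|_4\le C\sigma^2L,\qquad
\|v(Y_\alpha)-\ell_1''(Z_\alpha)\|_2\le C\sigma^3L,
\label{eq:scalar}
\end{equation}
with independent centered $\delta_\alpha$. In particular
\[
\E\bar v_\alpha=\sigma^2-\E\hat x(Y_\alpha)^2=\sigma^2-\sigma^4+O(\sigma^4L).
\]

\emph{The first term.} Put $H_\alpha=\E[\ell_1''(Z_\alpha)\mid x,\zeta]=\ell''_{K_{\alpha\alpha}}(\zeta_\alpha)$. Gaussian integration and the scalar estimates give
\[
\E H_\alpha=\sigma^2,\qquad \Cov(H_\alpha,H_\beta)=g''(K_{\alpha\beta}),\qquad \|H_\alpha-\sigma^2\|_2\le C\sigma^2L .
\]
Let $X=(Kx)_\alpha=B_\alpha-\zeta_\alpha$, which is independent of $\zeta$. Since $\sum_\beta K_{\alpha\beta}^2\le1$, we have $\E\cosh(tX)-1\le C_t\sigma^2$ for each fixed $t$. Hence $\E X^2e^{t|X|}\le C'_t\sigma^2$ for each fixed $t$. The mean value theorem now yields
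\[
\|H_\alpha-\ell''_{K_{\alpha\alpha}}(B_\alpha)\|_2\le C\sigma^3L .
\]
The same bound holds for $H_\alpha-\E[H_\alpha\mid B]$, because conditional expectation is the best approximation in $L^2$. Also $\E[H_\alpha\mid B]=\E[\ell_1''(Z_\alpha)\mid B]$. With (\ref{eq:scalar}) we obtain $\|\bar v_\alpha-H_\alpha\|_2\le C\sigma^3L$. Therefore
\begin{equation}
\E\tr(\Phi_1\Delta\Phi_1\Delta)=\sum_{\alpha,\beta}\Delta_{\alpha\beta}^2\,\E\bar v_\alpha\bar v_\beta
=\sum_{\alpha,\beta}\Delta_{\alpha\beta}^2\big[\sigma^4-2\sigma^6+g''(K_{\alpha\beta})+O(\sigma\eps)\big].
\label{eq:t1}
\end{equation}

\emph{The mixed term.} Let $u=\Delta e_\alpha$ and $U=\sum_\beta u_\beta\hat x(Y_\beta)$, so that $(\Delta\Phi_2\Delta)_{\alpha\alpha}=\Var(U\mid B)$. By independence $\|U\|_4\le C\sigma^2|u|$. The Cauchy--Schwarz inequality then gives
\[
\E\big[(\bar v_\alpha-\sigma^2)\Var(U\mid B)\big]=O(\sigma^6L|u|^2).
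\]
Next write
\[
U=\sigma^2u^T(Z-\zeta)+\sigma^2u^TB+\big(u^T\delta-\sigma^2u^TKx\big).
\]
The first summand is independent of $B$. The second is a function of $B$. The third has $L^2$ norm at most $C\sigma^2L|u|$. Hence $\E\Var(U\mid B)=\sigma^4u^T(I-K)u+O(\sigma^4L|u|^2)$. Summing over $\alpha$,
\begin{equation}
2\E\tr(\Phi_1\Delta\Phi_2\Delta)=2\sigma^6\tr\big((I-K)\Delta^2\big)+O(\sigma\eps)\|\Delta\|^2 .
\label{eq:t2}
\end{equation}

\emph{The last term.} As $\Phi_2$ is positive semidefinite,
\[
0\le\E\tr(\Phi_2\Delta\Phi_2\Delta)\le\E(\tr\Phi_2)^2\,\|\Delta\|^2\le CN^2\sigma^8\|\Delta\|^2 .
\]
The main terms of (\ref{eq:t1}) and (\ref{eq:t2}) add up to
\[
\sigma^4\tr\Delta^2-2\sigma^6\tr(K\Delta^2)+\sum_{\alpha,\beta}g''(K_{\alpha\beta})\Delta_{\alpha\beta}^2=-2\nabla^2F_*(K)[\Delta,\Delta].
\]
Both bounds now follow from (\ref{eq:deriv}).
\end{proof}

\section{Minimization of the energy}
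\label{sec:energy}

This section is deterministic and involves no smallness assumption.

\begin{proposition}
\label{prop:energy}
Let $g(t)=t^2\phi(t)$, where $\phi$ is any convex $C^2$ function on $[-1,1]$ with $\lambda=\phi'(-1/n)>0$. Assume (a) or (b). Then for every network $P$ of rank $m$ and every $T\in\T$,
\[
\En(P)-\En(T)\ge\frac{\lambda}{C_n}\dist(P,\T)^2,
\]
where $C_n$ depends only on $n$.
\end{proposition}

For $g(t)=t^3$, cases (a) and (b) are analogous to the bounds of Goodman \cite{goodman} and Bollob\'as \cite{bollobas} for the number of triangles in a graph, with $\T$ in the role of the Tur\'an graphs. We work with the complementary projection, a device also used for frame energies in \cite{gp}.

Put $Q=I-P$, $q_\alpha=Q_{\alpha\alpha}$ and $u_\alpha=Qe_\alpha$. Then $\sum_\alpha q_\alpha=k$ and $\sum_\beta Q_{\alpha\beta}^2=q_\alpha$. Put $a=1/n$. Put $b=a$ in case (a) and $b=1/(n+1)$ in case (b). Let $d(q)$ be the distance from $q$ to $\{a,b\}$, and define the defect
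\[
D=\sum_{\alpha,\beta}Q_{\alpha\beta}^2\Big(\frac{q_\alpha+q_\beta}2-Q_{\alpha\beta}\Big)
=\frac12\sum_{\alpha,\beta}Q_{\alpha\beta}^2\,|u_\alpha-u_\beta|^2 .
\]
The proposition follows from the two inequalities
\begin{align}
\En(P)-\En(T)&\ge\frac\lambda{160}\Big(D+\sum_\alpha d(q_\alpha)^2\Big),\label{eq:A}\\
\dist(P,\T)^2&\le C_n\Big(D+\sum_\alpha d(q_\alpha)^2\Big).\label{eq:B}
\end{align}

\subsection{Reduction to the diagonal}

Let $\tilde\phi$ equal $\phi$ on $[-a,-b]$, continued on each side by the tangent line. Then $\tilde\phi$ is convex, $\tilde\phi\le\phi$ and $\tilde\phi'\ge\lambda$. Put $\lambda_1=\lambda$ in case (a), and $\lambda_1=\lambda-\Lambda/n\ge7\lambda/8$ in case (b).

The function $\omega(t)=-\tilde\phi(-t)-\lambda_1t$ is nondecreasing. For almost every $t>0$,
\[
(t\omega'(t))'=\tilde\phi'(-t)-\lambda_1-t\tilde\phi''(-t)\ge0,
\]
so $\omega$ is a convex function of $\ln t$. As $Q_{\alpha\beta}\le\sqrt{q_\alpha q_\beta}$, we get $\omega(Q_{\alpha\beta})\le(\omega(q_\alpha)+\omega(q_\beta))/2$. Multiply by $Q_{\alpha\beta}^2$ and sum over $\alpha\ne\beta$. The result is
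\begin{equation}
\En(P)\ge\sum_\alpha\psi(q_\alpha)+\lambda_1D,\qquad
\psi(q)=g(1-q)+q(1-q)\tilde\phi(-q).
\label{eq:diag}
\end{equation}
For $P\in\T$ there is equality, and $D=0$.

The function $\psi$ is $C^1$ and piecewise $C^2$ on $[0,1]$. With $p=1-q$,
\[
\psi''(q)=2[\phi(p)-\tilde\phi(-q)]+4p\phi'(p)-2(1-2q)\tilde\phi'(-q)+p^2\phi''(p)+pq\tilde\phi''(-q).
\]
By convexity, both $\phi(p)-\tilde\phi(-q)$ and $\phi'(p)$ are at least $\tilde\phi'(-q)$. Hence
\begin{equation}
\psi''\ge4\lambda\quad\text{on }[0,1].
\label{eq:lower}
\end{equation}
In case (a) the mean of the $q_\alpha$ is $a$. So $\sum\psi(q_\alpha)\ge N\psi(a)+2\lambda\sum(q_\alpha-a)^2$, which proves (\ref{eq:A}).

In case (b) we also need an upper bound. For $b\le q\le a$ we have
\[
\phi(p)-\phi(-q)\le\phi'(-q)+\Lambda/2,\qquad \phi'(p)\le\phi'(-q)+\Lambda,\qquad \phi'(-q)\le\lambda+q\Lambda,
\]
the last because $a-q\le q$. Therefore
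\begin{equation}
\psi''\le4\lambda+6\Lambda\quad\text{on }[b,a].
\label{eq:upper}
\end{equation}

\subsection{Groups of two sizes}

We prove (\ref{eq:A}) in case (b). The convexity of $\psi$ favors the constant diagonal $k/N$, which lies strictly between $b$ and $a$. We show that the defect costs more than this gains. By continuity we may assume that all $q_\alpha>0$.

Let $\Psi$ be $\psi$ minus the affine function which agrees with it at $a$ and $b$. Since $\sum q_\alpha=k$ for every network, (\ref{eq:diag}) reads
\begin{equation}
\En(P)-\En(T)\ge\sum_\alpha\Psi(q_\alpha)+\lambda_1D .
\label{eq:Psi}
\end{equation}
Put $f(q)=(q-a)(q-b)$. By (\ref{eq:lower}) and (\ref{eq:upper}), $\Psi\ge2\lambda f$ outside $[b,a]$ and $\Psi\ge-(2\lambda+3\Lambda)|f|$ inside.

The weights $w_{\alpha\beta}=Q_{\alpha\beta}^2/(q_\alpha q_\beta)$ are symmetric, lie in $[0,1]$, and satisfy $\sum_\beta w_{\alpha\beta}q_\beta=1$. Since $Q_{\alpha\beta}\le\sqrt{w_{\alpha\beta}}\,(q_\alpha+q_\beta)/2$, symmetry gives
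\begin{equation}
D\ge\sum_\alpha q_\alpha D_\alpha,\qquad D_\alpha=\sum_\beta w_{\alpha\beta}\big(1-\sqrt{w_{\alpha\beta}}\big)q_\beta^2 .
\label{eq:Dloc}
\end{equation}
Fix $\alpha$, write $w_\beta=w_{\alpha\beta}$, and put
\[
W=\sum_\beta w_\beta\ge1,\qquad \bar q=1/W,\qquad V_\alpha=\sum_\beta w_\beta(q_\beta-\bar q)^2 .
\]
For a simplex network, $W$ is the size of the group of $\alpha$. In general $\bar q$ is the weighted mean of the $q_\beta$. Using (\ref{eq:lower}) and $d^2\le|f|$, we get
\begin{equation}
\sum_\beta w_\beta\Psi(q_\beta)\ge W\Psi(\bar q)+2\lambda V_\alpha,\qquad
\sum_\beta w_\beta d(q_\beta)^2\le2V_\alpha+2W|f(\bar q)| .
\label{eq:jensen}
\end{equation}
We claim that
\begin{equation}
\sum_\beta w_\beta\Psi(q_\beta)+\Big(\lambda_1-\frac\lambda{80}\Big)D_\alpha\ge\frac\lambda{160}\sum_\beta w_\beta d(q_\beta)^2 .
\label{eq:local}
\end{equation}
If $W\notin[n,n+1]$, this is immediate from (\ref{eq:jensen}) and $\Psi(\bar q)\ge2\lambda|f(\bar q)|$.

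Suppose then that $W=n+\theta$ with $0\le\theta\le1$. For $0\le t\le1$, minimization over $q$ gives
\[
2(q-\bar q)^2+(1-t)q^2\ge\frac{2(1-t)}{3-t}\,\bar q^2\ge\frac{1-t^2}2\,\bar q^2,
\]
since $(1+t)(3-t)\le4$. Moreover $\sum_\beta w_\beta(1-w_\beta)\ge\theta(1-\theta)$. Indeed, the left side is the variance of a sum of independent Bernoulli variables, which is integer valued and has mean $n+\theta$. Taking $t=\sqrt{w_\beta}$ we find
\[
2V_\alpha+D_\alpha\ge\frac{\theta(1-\theta)}{2W^2},\qquad\text{so that}\qquad
W|f(\bar q)|=\frac{\theta(1-\theta)}{Wn(n+1)}\le\frac2n(2V_\alpha+D_\alpha).
\]
Inserting this in (\ref{eq:jensen}) and using $(n-4)\lambda\ge8\Lambda$, $n\ge5$, we obtain
\[
\sum_\beta w_\beta\Psi(q_\beta)+\lambda_1D_\alpha\ge\frac{(n-4)\lambda-7\Lambda}{n}(2V_\alpha+D_\alpha)\ge\frac\lambda{40}(2V_\alpha+D_\alpha),
\]
and also $\sum_\beta w_\beta d(q_\beta)^2\le2(2V_\alpha+D_\alpha)$. These two bounds give (\ref{eq:local}).

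Finally, multiply (\ref{eq:local}) by $q_\alpha$ and sum over $\alpha$. Since $\sum_\alpha q_\alpha w_{\alpha\beta}=1$, inequalities (\ref{eq:Psi}) and (\ref{eq:Dloc}) yield (\ref{eq:A}).

\subsection{Finding the groups}

We prove (\ref{eq:B}). Constants here depend only on $n$. Put
\[
X_\alpha=d(q_\alpha)^2+\frac12\sum_\beta Q_{\alpha\beta}^2|u_\alpha-u_\beta|^2,\qquad X=\sum_\alpha X_\alpha .
\]
Call $\alpha$ \emph{good} if $X_\alpha\le\tau$, for a small constant $\tau=\tau(n)$. For good $\alpha$ let $1/j\in\{a,b\}$ be nearest to $q_\alpha$, and let $A=A(\alpha)=\{\beta:|Q_{\alpha\beta}|>b/2\}$. Then $q_\alpha\ge3b/4$, so $\alpha\in A$. Also $|A|\le4/b^2$.

We always have $|u_\alpha-u_\beta|\ge|q_\alpha-Q_{\alpha\beta}|$. For $\beta\notin A$ this is at least $b/4$, so $\sum_{\beta\notin A}Q_{\alpha\beta}^2\le CX_\alpha$. For $\beta\in A$ we have $|u_\alpha-u_\beta|^2\le CX_\alpha$, and hence $|Q_{\alpha\beta}-1/j|^2\le CX_\alpha$. Together these give
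\begin{equation}
|u_\beta-\one_A/j|^2\le CX_\alpha\qquad(\beta\in A).
\label{eq:rows}
\end{equation}
Since $|u_\alpha|^2=q_\alpha$, we get $|A|=j$ if $\tau$ is small. By (\ref{eq:rows}), two sets $A(\alpha)$ which intersect are equal.

Let $Q'=\sum_A\one_A\one_A^T/|A|$, summed over these disjoint sets. An index which they do not cover is not good, so there are at most $X/\tau$ such indices. With (\ref{eq:rows}) this gives $\|Q-Q'\|^2\le CX$.

Let $k'_j$ be the number of these sets of size $j$, and $k_j$ the number of groups of size $j$ in a balanced partition. Any two orthogonal projections satisfy $|\tr Q-\tr Q'|\le\|Q-Q'\|^2$. So
\[
\Big|\sum_j(k_j-k'_j)\Big|\le CX,\qquad \Big|\sum_j j(k_j-k_j')\Big|\le X/\tau .
\]
At most two sizes occur, so $|k_j-k'_j|\le CX$. Keep $\min(k_j,k'_j)$ sets of each size. At most $CX$ indices remain, and we divide them into the missing groups. This produces $T\in\T$ with $\|I-T-Q'\|^2\le CX$. Inequality (\ref{eq:B}) follows, and Proposition \ref{prop:energy} is proved.

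\section{Maximization of the mutual information}
\label{sec:max}

\subsection{Proof of Theorem \ref{thm:main}}

Constants $C$ now depend on $n,\kappa,L_0$, but not on $N$ or on the small number $c$, which is fixed at the end. By (\ref{eq:gy}), $g$ and its first three derivatives are at most $C\eps$ in absolute value on $[-1,1]$. We call a matrix \emph{local} if it is block diagonal for a partition into sets of size at most $n+1$.

\emph{The remainder.} Let $F_0$ be the information function for $r_\alpha=1$, and $\Gamma=\diag(r_\alpha)$. Then $F(K)=F_0(\Gamma K\Gamma)$. Write
\[
R(K)=F(K)-F_*(K)=(F_0-F_*)(\Gamma K\Gamma)+\big[F_*(\Gamma K\Gamma)-F_*(K)\big].
\]
On $0\preceq K\preceq I$, the Hessian of $F_*$ is bounded by $C\sigma^4$ and is $C\sigma^4$-Lipschitz in $K$ for the operator norm. So the Hessian of the bracket is bounded by $C\sigma^4\|I-\Gamma\|_\op\le Cc\eps$. Also $R(0)=0$, and $\nabla R(0)=\sigma^2(\Gamma^2-I)/2$ has operator norm at most $c\eps$. Proposition \ref{prop:hess} gives, for $0\preceq K\preceq I$,
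\begin{equation}
\nabla^2R(K)[\Delta,\Delta]\le Cc\eps\|\Delta\|^2,\qquad
\|\nabla R(K)\|_\op\le Cc\eps\quad\text{if $K$ is local}.
\label{eq:R}
\end{equation}
For the second bound, note that at a local $K$ the posterior law factorizes and $g'(0)=0$. Thus $\nabla R(K)$ is the direct sum of the gradients for the separate blocks. In each block we integrate the two-sided bound from $0$. The same integration shows that $|R|\le Cc\eps$ for a single block.

\emph{The candidates.} Let $A$ be a set of sources of a size occurring in $\T$, and $T_A$ the regular network on $A$ with a single group. Fix a maximizer $\hat T_A$ of the information about these sources among networks of rank $|A|-1$. Then $\En(\hat T_A)-\En(T_A)\le Cc\eps$. Apply case (a) of Proposition \ref{prop:energy} with $k=1$, noting that $\phi'(-1/|A|)\ge\lambda\ge\kappa\eps$. It gives
\[
\|\hat T_A-T_A\|\le C\sqrt c .
\]
For small $c$ the direction discarded by $\hat T_A$ therefore has positive entries.

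For $T=\bigoplus T_A\in\T$ put $\hat T=\bigoplus\hat T_A$. This is a balanced simplex network. The matrix $\nabla F(\hat T)$ is block diagonal, and it commutes with $\hat T$ by first order optimality in each block.

Given a network $P$, choose $T\in\T$ minimizing $\|P-\hat T\|$. Choose an orthogonal matrix $O$, block diagonal for the groups of $T$, with $O\hat TO^T=T$ and $\|O-I\|_\op\le C\sqrt c$. Put $P'=OPO^T$. We claim that
\begin{equation}
\|P'-T\|\le2\dist(P',\T).
\label{eq:near}
\end{equation}
Let $U\in\T$ be nearest to $P'$, and let $\Omega$ be the set of indices whose groups in $T$ and $U$ differ. Each row of $T-U$ indexed by $\Omega$ has norm at least $1/(n+1)$. The matrix $O\hat UO^T-U$ is supported on $\Omega\times\Omega$ and has operator norm at most $C\sqrt c$. Hence $\|O\hat UO^T-U\|\le C\sqrt c\,\|T-U\|$. As $\|T-U\|\le2\|P'-T\|$,
\[
\|P'-T\|=\|P-\hat T\|\le\|P-\hat U\|\le\|P'-U\|+2C\sqrt c\,\|P'-T\| .
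\]
This proves (\ref{eq:near}) for small $c$.

\emph{Comparison.} The trace terms of $F_*$ are invariant under $O$, so
\[
\tilde R(K):=F(O^TKO)-F_*(K)=R(O^TKO)+\tfrac12\big[\En(K)-\En(O^TKO)\big].
\]
The entries of $K-O^TKO$ are at most $C\sqrt c$ in absolute value, and $\|\Delta-O^T\Delta O\|\le C\sqrt c\,\|\Delta\|$. With (\ref{eq:R}) and the bounds on $g$, this gives
\[
\nabla^2\tilde R(K)[\Delta,\Delta]\le C\sqrt c\,\eps\|\Delta\|^2 .
\]
Working block by block, $G=\nabla\tilde R(T)$ satisfies $\|G\|_\op\le C\sqrt c\,\eps$.

The matrix $G$ commutes with $T$. Indeed $O\nabla F(\hat T)O^T$ does, and so does $\nabla F_*(T)$, whose blocks are invariant under permutations. Thus
\[
\tr G(P'-T)=\tr\big[G(I-T)P'(I-T)\big]-\tr\big[GT(I-P')T\big].
\]
The matrices $(I-T)P'(I-T)$ and $T(I-P')T$ are positive semidefinite, and each has trace $\|P'-T\|^2/2$. The linear term of $\tilde R$ is therefore at most $\|G\|_\op\|P'-T\|^2$. Taylor's formula along the segment from $T$ to $P'$ yields
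\[
\tilde R(P')-\tilde R(T)\le C\sqrt c\,\eps\|P'-T\|^2 .
\]
Combining this with Proposition \ref{prop:energy} and (\ref{eq:near}),
\begin{align*}
F(P)-F(\hat T)&=-\tfrac12\big[\En(P')-\En(T)\big]+\tilde R(P')-\tilde R(T)\\
&\le-\big(C^{-1}-C\sqrt c\big)\eps\|P'-T\|^2\le-c\,\eps\|P-\hat T\|^2
\end{align*}
for small $c$. A maximizer $P$ must equal $\hat T$, which is the first assertion.

If all $r_\alpha=1$, then $\nabla F(T)$ commutes with $T$ by permutation symmetry. We may then repeat the comparison with $\hat T=T$ and $O=I$. All elements of $\T$ convey the same information, and the second assertion follows. \qed

\subsection{Random projections}

The advantage of grouping over random mixing is not confined to the ratios in Theorem \ref{thm:main}.

\begin{theorem}
\label{thm:random}
Let $n\ge2$, $0<\gamma<1-1/n$ and $\kappa,L_0>0$. There is $c'>0$, depending only on these numbers, with the following property. Let the $x_\alpha$ be independent copies of $\xi$, with $L\le L_0$, $\lambda\ge\kappa\eps$ and $\sigma\le c'$. If $P_N$ is a uniformly random network of rank $m$, and $m/N\to\gamma$, then
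\[
\liminf_{N\to\infty}\frac1N\Big(\max_PF(P)-\E F(P_N)\Big)\ge c'\eps .
\]
\end{theorem}

\begin{proof}
Let $\Pi$ be a projection of rank $d$. A uniformly random projection of rank $r$ inside its range has mean $(r/d)\Pi$. By concentration on the orthogonal group, each entry differs from its mean by $O(d^{-1/2})$ in $L^3$. Taking $\Pi=I$ and using $|g(t)|\le C\eps|t|^3$, we get $\E\En(P_N)=Ng(\gamma)+o(N)$.

Now take for $\Pi$ a regular simplex network on $j$ sources with groups of size $n$, where $j$ is a large multiple of $n$. For each integer $r$ with $|r-\gamma j|\le2$, the same estimate provides a network of rank $r$ on $j$ sources with energy at most
\[
j\Big[g(\gamma)+(n-1)\,g\Big(-\frac\gamma{n-1}\Big)\Big]+C\eps\sqrt j .
\]
Since $\phi(0)=0$, we have $g(-t)\le-\lambda t^3$ for $0\le t\le1/n$. Hence we can fix $j$, depending only on $\gamma,n,\kappa,L_0$, so that this energy is at most $j[g(\gamma)-c_1\eps]$, where $c_1=\kappa\gamma^3/(2n^2)$.

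For large $N$, a direct sum of such blocks, padded with fewer than $j$ zero rows, has rank exactly $m$. Call it $P$. Integrating Proposition \ref{prop:hess} from $0$ gives
\[
F(P_N)\le F_*(P_N)+CN\sigma\eps,\qquad F(P)\ge F_*(P)-Cj^2N\sigma\eps,
\]
the second bound being applied block by block. The lower limit in the statement is thus at least $c_1\eps/2-Cj^2\sigma\eps$, which suffices.
\end{proof}

\subsection{Discussion}

Consider faint sources of equal strength $\eta$, with $m/N=\gamma=1-1/n$. Gaussian sources would convey $\frac m2\ln(1+\eta^2)$. Measure the deficit from this value in units of $N\eta^6(\E s^3)^2/12$. By Proposition \ref{prop:hess}, up to $O(\eta)$ and for large $N$, the deficits are as follows.
\begin{center}
\begin{tabular}{ll}
keeping $m$ separated sources & $\gamma$\\
random projection & at least $\gamma^3$\\
optimal network & $\gamma(2\gamma-1)$
\end{tabular}
\end{center}
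The last value comes from $\sum_{\alpha,\beta}T_{\alpha\beta}^3=k(n-1)(n-2)/n$. A random projection dilutes the third cumulants. Within a simplex they partly cancel, and within a pair they cancel completely.

This has a consequence for source separation. Under the assumptions of Theorem \ref{thm:main}, no linear combination of the optimal outputs isolates a weak source, since no $e_\alpha$ lies in the range of a simplex network. For $m=N/2$ and equal strengths, the outputs can be taken to be the noisy differences $x_\alpha-x_\beta$ over a pairing of the sources. They are exactly independent and non-Gaussian. An independent component analysis of these outputs therefore reaches zero redundancy, although none of its components is a source.

\section{Concluding remarks}

For bounded sources mixed orthogonally in white Gaussian noise, we have found two exact rules. Across the gap of Theorem \ref{thm:gap}, infomax follows the strengths, as proposed in \cite{nka}. Within a class of weak skewed sources satisfying the assumptions of Theorem \ref{thm:main}, it forms groups whose size is fixed by the number of outputs. The partition is not present in the data: for equal strengths, every balanced partition is optimal.

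Some cases remain open. For faint sources we have not determined the optimum when $N/k$ is a non-integer between $2$ and $5$. Only inequality (\ref{eq:A}) is missing there, and we expect the same answer. For $m<N/2$ simplex networks do not exist, and Theorem \ref{thm:random} shows only that random projections are not optimal. Nor do we know how far the simplex structure persists when the sources are no longer weak.

\end{document}
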